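# Block minimizers are almost global in $l_0$-regularization for finite element inverse source problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $l_0$-regularization of the inverse source problem for a linear or semilinear elliptic equation whose solution is observed in the whole domain. The diffusion coefficient is Lipschitz continuous, and the nonlinearity is monotone with bounded first and second derivatives. The equation is discretized by linear finite elements on a quasi-uniform mesh of a convex polytope in dimension $d=2$ or $3$. We first prove that, for large $k$, a vector that cannot be improved by changing $k$ coefficients is a global minimizer up to the factor $1+Ck^{-1/d}$. The estimate is uniform in the mesh size and the regularization parameter. It is uniform in the data for linear equations, and for bounded values of the cost functional in the semilinear case. In the linear case this yields a polynomial-time approximation scheme. Finally, for the planar five-point scheme with nodal data, we show that the rate $k^{-1/2}$ is optimal and that exact minimization is NP-hard.

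**Keywords** $l_0$-regularization · Inverse source problems · Global optimality · Block descent · Approximation scheme

## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polytope. We want to identify the source $y$ in

$$-\operatorname{div}(a\nabla u)+g(u)=y\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega$$

from a noisy observation of $u$ in $\Omega$.

Take a conforming simplicial mesh with nodes $x_i$ and piecewise linear hat functions $\varphi_i$. The interior nodes are $x_1,\dots,x_n$, where $n\ge1$, and $V=\operatorname{span}\{\varphi_1,\dots,\varphi_n\}$. We write $u_i=u(x_i)$, $m_i=\int\varphi_i$ and $A_{ij}=\int a\nabla\varphi_i\cdot\nabla\varphi_j$. For $y\in\mathbb R^n$, the discrete state $u=K(y)\in V$ solves

$$\mathcal A(u)_i:=\sum_jA_{ij}u_j+m_ig(u_i)=y_i,\qquad i=1,\dots,n. \tag{1}$$

The scalar product $\langle\cdot,\cdot\rangle$ on $V$ is either that of $L^2(\Omega)$ or the *nodal* product $\sum_i m_iu_iv_i$. Its norm is $\|\cdot\|$. Given data $f\in V$ and $\alpha>0$, we study

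$$\min_{y\in\mathbb R^n}\Theta(y):=F(y)+\alpha\Phi(y),\qquad F(y)=\tfrac12\|K(y)-f\|^2,\quad \Phi(y)=\#\{i:y_i\ne0\}. \tag{2}$$

Muoi and Hiep [18] treat the case $d=2$, $g=0$ by a proximal method that extends iterative hard thresholding [4] to nonlinear inverse problems. Their problem (40) becomes (2) after subtracting the state of the zero source and projecting the data onto $V$. Theorem 3.1 of [18] states that the fixed points of the proximal step are exactly the global minimizers. Only necessity is proved there, and sufficiency is false (Remark 3.1). This raises the question of whether some other condition, attainable in polynomial time, forces a point to be nearly optimal.

The general theory does not provide such a condition. Sparse least squares is NP-hard [20], and under standard complexity assumptions it is hard to approximate [11]. Guarantees for thresholding methods rely on restricted conditioning; see [7] for recent results with nonlinear observations. Axiotis and Sviridenko [1] reach the best $N$-term error, up to any tolerance, with $O(\kappa N)$ terms, where $\kappa$ is a restricted condition number. Lin, Mirrokni and Woodruff [17] show, under a hardness hypothesis, that the power of $\kappa$ cannot be lowered. In problem (2), sources at neighbouring nodes produce almost the same state, so $\kappa$ tends to infinity under mesh refinement.

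Positive results are known for other special structures. Das and Kempe [9] treat Gram matrices that are banded or tree-structured, whereas the Gram matrix of (2) is dense. Fan and Guan [10] obtain a constant-factor approximation for the $l_0$-penalty on first differences along a graph. Optimality conditions based on changing a few coordinates are studied in [2, 15]. We know of no earlier mesh-independent approximation guarantee for (2).

Under Assumption 1 below, our main results are the following.

- If no change of $k$ coefficients improves $y$, then $\Theta(y)\le(1+Ck^{-1/d})\min\Theta$ for large $k$ (Theorem 3.1). For $g=0$, neither $C$ nor the required size of $k$ depends on the mesh size, $\alpha$ or $f$. In general they also depend on a bound for $\Theta(y)$.
- A block descent method reaches $(1+\varepsilon)\min\Theta$ with polynomially many evaluations of $\Theta$, for fixed $\varepsilon$ and, if $g$ is nonlinear, bounded $\|f\|$ (Theorem 4.1). Under the same conditions it reaches the best $N$-term error, up to any tolerance, with $(1+\varepsilon)N+O(\varepsilon^{-d})$ terms (Theorem 5.1).
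- For the planar five-point scheme with the nodal product, the rate $k^{-1/2}$ is optimal and exact minimization is NP-hard (Theorems 6.1 and 6.2).

The key is an exchange property (Lemma 3.1). Two sources can be swapped inside a ball without increasing the sum of their misfits, provided that a small number of coefficients is corrected. This holds although each coefficient affects the state in the whole domain.

Several ingredients are borrowed. The analysis of local search through separators comes from geometric optimization [6, 8, 12, 19], and lower bounds in that setting are given in [16]. Our choice of the ball, and the insertion of auxiliary points around it, follow an idea used in [3]. Localizing a potential by a cutoff function is in the spirit of Vitushkin [23]. The sparse correction is found by Maurey's sampling argument [21].

Section 2 collects estimates for the discrete equation. Section 3 proves the exchange property and the optimality theorem. Sections 4 and 5 present the method and a parameter choice. Section 6 contains the lower bounds.

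## 2 Estimates for the state equation and the cost functional

**Assumption 1**

a) *The coefficient $a$ is Lipschitz continuous and positive on $\overline\Omega$.*

b) *$g\in C^2(\mathbb R)$, $g(0)=0$, $0\le g'\le\gamma_1$ and $|g''|\le\gamma_2$.*

c) *Every simplex of the mesh has diameter at most $h$ and contains a ball of radius $c_0h$.*

This assumption is in force throughout, and we take $\gamma_2=0$ when $g$ is linear. Positive constants $c,C,C_0,\dots$ depend only on $\Omega$, $a$, $\gamma_1$ and $c_0$.

The map $\mathcal A$ is the gradient of a strongly convex function of the nodal values. Hence $K=\mathcal A^{-1}$ is well defined and continuous, and $K(0)=0$. Since $\mathcal A$ is Lipschitz continuous, $F$ is coercive. Thus (2) has a solution.

Let $G:\mathbb R^n\to V$ be the solution operator of (1) for $g=0$. We write $I$ for nodal interpolation and $|\cdot|_p$ for the $l_p$-norm. We use the standard finite element estimates of [5]. In particular:

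- distinct nodes are at distance at least $ch$, and $h^{-d}\le Cn$;
- $|A_{ij}|\le Ch^{d-2}$;
- for either scalar product, the contribution $\|v\|_T^2$ of a simplex $T$ to $\|v\|^2$ is comparable to $h^d\max_T|v|^2$.

**Lemma 2.1** *For all $y,\xi\in\mathbb R^n$,*

$$\|G\xi\|\le C\sup\Big\{\sum_i\xi_i\psi(x_i):\psi\in H^2\cap H_0^1,\ \|\psi\|_{H^2}\le1\Big\}+Ch^{2-d/2}|\xi|_1, \tag{3}$$

$$\|K(y+\xi)-K(y)\|\le C\|G\xi\|\le C|\xi|_1, \tag{4}$$

$$F(y+\xi)\le F(y)+F'(y)\xi+C\big(1+\gamma_2\sqrt{F(y)}\big)\|G\xi\|^2. \tag{5}$$

*Proof* Let $\psi\in H_0^1$ solve $-\operatorname{div}(a\nabla\psi)=G\xi$. Since $\Omega$ is convex and $a$ is Lipschitz, $\|\psi\|_{H^2}\le C\|G\xi\|$ by [14, Theorem 3.2.1.2]. The Ritz projection $\psi_h$ satisfies $\|G\xi\|_{L^2}^2=\sum_i\xi_i\psi_h(x_i)$. The $L^2$ error estimate and an inverse inequality give

$$\|\psi_h-I\psi\|_{L^\infty}\le Ch^{2-d/2}\|\psi\|_{H^2}.$$

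This proves (3). The second inequality in (4) follows from $H^2\subset L^\infty$.

Next, suppose that $w\in V$ solves

$$(Aw)_i+m_i\mu_iw_i=\xi_i,\qquad 0\le\mu_i\le\gamma_1. \tag{6}$$

Then $e=w-G\xi$ solves the same equation with right-hand side $-m_i\mu_i(G\xi)_i$. Testing with $e$ and using Poincaré's inequality gives $\|e\|\le C\|G\xi\|$. Hence $\|w\|\le C\|G\xi\|$. By the mean value theorem, $w=K(y+\xi)-K(y)$ solves an equation of the form (6), so (4) holds.

Put $u=K(y)$, and let $w_0$ solve (6) with $\mu_i=g'(u_i)$. Then $w-w_0$ solves this linearized equation with a right-hand side of $l_1$-norm at most $C\gamma_2\|w\|^2$. Thus $\|w-w_0\|\le C\gamma_2\|w\|^2$. Inequality (5) follows from

$$F(y+\xi)=F(y)+\langle u-f,w_0\rangle+\langle u-f,w-w_0\rangle+\tfrac12\|w\|^2,$$

where $\langle u-f,w_0\rangle=F'(y)\xi$ is linear in $\xi$. $\square$

The next lemma compensates a unit source $e_i$ by sources on a small set that does not depend on $i$.

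**Lemma 2.2** *There is a constant $M\ge2$ with the following property. Let $Mh\le H\le\operatorname{diam}\Omega$, and let $p$ be any node. Then there is a set $Q(p)\ni p$ of at most $d+2$ nodes such that, for every $i\le n$, some $\sigma\in\mathbb R^n$ satisfies*

$$\operatorname{supp}(\sigma-e_i)\subset Q(p),\qquad \|G\sigma\|^2\le CH^{3-d}(\rho+h)(1+\rho/H)^2,\qquad \rho=|x_i-p|.$$

*Proof* By convexity, $\Omega\cap B(p,H)$ contains a ball of radius $cH$. Inscribe a regular simplex in the concentric ball of half the radius, and move its vertices to nearest nodes $p_0,\dots,p_d$. If $M$ is large, these nodes lie in $B(p,H)$ and their barycentric coordinates satisfy $|\nabla\lambda_j|\le C/H$. Set $Q(p)=\{p,p_0,\dots,p_d\}$ and

$$\sigma(\psi)=\psi(x_i)-\psi(p)-\sum_j\big(\lambda_j(x_i)-\lambda_j(p)\big)\psi(p_j).$$

This functional vanishes on affine functions. Its coefficients at the interior nodes define the vector $\sigma$, and $|\sigma|_1\le C(1+\rho/H)$.

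Let $H'=\max(H,\rho)$. The convex set $D=\Omega\cap B(p,H')$ contains a ball of radius $cH'$. Subtract an affine function from $\psi$ so that $\psi(p)=0$ and $\nabla\psi$ has mean zero on $D$. The inequalities of Morrey and Sobolev–Poincaré then give

$$[\psi]_{C^{1/2}(\overline D)}\le C\|\nabla\psi\|_{L^{2d}(D)}\le C(H')^{(3-d)/2}\|D^2\psi\|_{L^2(D)}.$$

Consequently,

$$|\sigma(\psi)|\le C\big(\rho^{1/2}+\rho H^{-1/2}\big)(H')^{(3-d)/2}\|D^2\psi\|_{L^2}\le C\rho^{1/2}H^{(3-d)/2}(1+\rho/H)\|D^2\psi\|_{L^2}.$$

Now apply (3) and use $h^{4-d}\le hH^{3-d}$. $\square$

We also need a discrete Caccioppoli inequality.

**Lemma 2.3** *Let $v\in V$, and let $\zeta$ be Lipschitz continuous with $\zeta_i^2v_i(Av)_i\le0$ for all $i\le n$. Then*

$$\int_\Omega\zeta^2|\nabla v|^2\le C\sum_T\|\nabla\zeta\|_{L^\infty(T)}^2\|v\|_T^2.$$

*Proof* By the symmetry of $A$,

$$\int a|\nabla I(\zeta v)|^2=\sum_i\zeta_i^2v_i(Av)_i-\frac12\sum_{i,j}A_{ij}(\zeta_i-\zeta_j)^2v_iv_j\le C\sum_T\|\nabla\zeta\|^2_{L^\infty(T)}\|v\|_T^2.$$

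On each simplex $T$ we also have $|\zeta\nabla v-\nabla I(\zeta v)|\le C\|\nabla\zeta\|_{L^\infty(T)}\max_T|v|$. The two estimates prove the claim. $\square$

## 3 Exchange property and optimality conditions

We will increase $M$ once, in the next proof. Afterwards it is one of the fixed constants.

**Lemma 3.1 (Exchange)** *Let $y,z\in\mathbb R^n$, $x_*\in\mathbb R^d$, $Mh\le H\le\operatorname{diam}\Omega$ and $R\ge3H$. Let $\nu$ be the number of indices with $y_i\ne z_i$ and $R-H<|x_i-x_*|<R+H$. Then there are $y',z'\in\mathbb R^n$ and an index set $E$ such that*

$$|E|\le C\big(1+\gamma_2\sqrt{F(y)+F(z)}\big)\big(\nu+(R/H)^{d-1}\big),$$

$$(y_i',z_i')=\begin{cases}(z_i,y_i)&\text{if } i\notin E,\ |x_i-x_*|<R,\\ (y_i,z_i)&\text{if } i\notin E,\ |x_i-x_*|\ge R,\end{cases}$$

*and*

$$F(y')+F(z')\le F(y)+F(z). \tag{7}$$

*Proof* We first blend the two states across the sphere. This lowers the total misfit but creates a diffuse source. We then replace the diffuse source by a sparse random one with the same mean, whose variance is covered by the gain.

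*Step 1: the cutoff function.* Put

$$\ell=Mh,\qquad \theta(x)=\big||x-x_*|-R\big|,\qquad s=\max(H-\theta,\ell).$$

Thus $\ell\le s\le H$. Define

$$\Xi(x)=\int_0^{|x-x_*|-R}\frac{4\,dt}{\max(H-|t|,\ell)},\qquad \chi=\frac1{1+e^\Xi},\qquad \omega=\chi(1-\chi).$$

For $\theta\le H-\ell$ we have $e^{-|\Xi|}=(s/H)^4$. For larger $\theta$ we have $e^{-|\Xi|}=(\ell/H)^4e^{-4(\theta-H+\ell)/\ell}$. Since $\omega\le e^{-|\Xi|}$,

$$\omega\le 3(s/H)^4e^{-\theta/H}. \tag{8}$$

The logarithms of $\chi$, $1-\chi$, $\omega$ and $s$ have gradients bounded by $4/s$. Each of these four functions therefore varies by a factor of at most $e^{4/M}$ on a simplex. On $\{\theta\le2H\}$ we have $|x-x_*|\ge H\ge s$. There $\chi$ is of class $C^{1,1}$, and

$$|\nabla\chi|\le4\omega/s,\qquad |D^2\chi|\le C\omega/s^2. \tag{9}$$

*Step 2: the gain from blending.* Let

$$u=K(y),\qquad v=K(z)-K(y),\qquad w=I(\chi v),\qquad W=\int_\Omega\omega v^2.$$

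Set $\bar y=\mathcal A(u+w)$ and $\bar z=\mathcal A(u+v-w)$. Expanding the squares gives

$$F(\bar y)+F(\bar z)=F(y)+F(z)-\langle w,v-w\rangle.$$

Let $\chi_T$ be a value of $\chi$ on a simplex $T$. On $T$, both $w/\chi_T$ and $(v-w)/(1-\chi_T)$ differ from $v$ by at most $(e^{4/M}-1)\max_T|v|$. If $M$ is large, the contribution of $T$ to $\langle w,v-w\rangle$ is therefore at least $\frac12\chi_T(1-\chi_T)\|v\|_T^2$. We fix such an $M$ and obtain

$$F(\bar y)+F(\bar z)\le F(y)+F(z)-c_1W. \tag{10}$$

*Step 3: a weighted gradient bound.* Choose an $H$-net of the sphere $\{\theta=0\}$ with at most $C(R/H)^{d-1}$ points. Let $P$ consist of a nearest node to each net point, together with the $\nu$ nodes counted in the statement. Put $\rho=\operatorname{dist}(\cdot,P)$ and $S=\nu+(R/H)^{d-1}$. Every $x\in\Omega$ is within $\theta(x)+H$ of a net point and within $h$ of a node. Hence

$$|P|\le CS,\qquad \rho\le2\theta+3H\quad\text{in }\Omega. \tag{11}$$

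Set $r=\min(s,\rho+\ell)$ and $\zeta=\sqrt\omega\,(r-\ell)$. Then $|\nabla\zeta|\le3\sqrt\omega$.

If $y_i\ne z_i$, then $\rho(x_i)=0$ or $s(x_i)=\ell$, so $\zeta_i=0$. If $y_i=z_i$, then (1) and the monotonicity of $g$ give $v_i(Av)_i\le0$. Thus Lemma 2.3 applies to $\zeta$. An inverse inequality also gives $\ell^2\int\omega|\nabla v|^2\le CW$. Together these yield

$$\int_\Omega\omega r^2|\nabla v|^2\le CW. \tag{12}$$

*Step 4: the diffuse source.* Let $y^\circ$ equal $z$ at the nodes of the open ball $B(x_*,R)$ and $y$ at the other nodes. Put $b=\bar y-y^\circ$. We claim that

$$|b_i|\le C\int_{\operatorname{supp}\varphi_i}\omega\Big(\frac{|\nabla v|}s+\frac{|v|}{s^2}\Big)\qquad\text{if }x_i\notin P. \tag{13}$$

Suppose first that $\theta(x_i)\ge H$, so that $s(x_i)=Mh$. If $x_i$ is outside the ball, then $b_i=\mathcal A(u+w)_i-\mathcal A(u)_i$ and $\chi_i\le2\omega_i$. Therefore

$$|b_i|\le Ch^{d-2}\omega_i\max_{\operatorname{supp}\varphi_i}|v|,$$

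which gives (13). If $x_i$ is inside the ball, the same bound follows from $b_i=\mathcal A(u+w)_i-\mathcal A(u+v)_i$ and $1-\chi_i\le2\omega_i$.

Suppose next that $\theta(x_i)<H$. Since $x_i\notin P$, we have $y_i=z_i$, and so

$$b_i=\mathcal A(u+w)_i-(1-\chi_i)\mathcal A(u)_i-\chi_i\mathcal A(u+v)_i.$$

When $j$ runs over all nodes, including those on the boundary, $\sum_jA_{ij}=0$. Hence

$$\begin{aligned}b_i={}&\sum_jA_{ij}(\chi_j-\chi_i)(v_j-v_i)+v_i\int a\nabla I\chi\cdot\nabla\varphi_i\\&+m_i\big[g(u_i+\chi_iv_i)-(1-\chi_i)g(u_i)-\chi_ig(u_i+v_i)\big].\end{aligned}$$

By (9), the first term is bounded by the gradient term in (13). In the second term we may subtract $a(x_i)\nabla\chi(x_i)$ from $a\nabla I\chi$, because $\int\nabla\varphi_i=0$. By (9) and the Lipschitz continuity of $a$, the integral then has modulus at most $Ch^d\omega_i(s_i^{-2}+s_i^{-1})$. The bracket in the third term has modulus at most $2\gamma_1\omega_i|v_i|$. Since $s\le\operatorname{diam}\Omega$, (13) follows.

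*Step 5: a representation by compensated sources.* For each interior node $x_i\notin P$, apply Lemma 2.2 with a nearest $p\in P$, and call the resulting vector $\sigma^i$. The sums below run over these $i$. The vector $b-\sum_ib_i\sigma^i$ is supported in $Q=\bigcup_{p\in P}Q(p)$, and $|Q|\le CS$.

Put $\beta=\sum_i|b_i|\,\|G\sigma^i\|$. By (11), (13) and $r\le s$,

$$\beta\le CH^{(3-d)/2}\int_\Omega\frac\omega{sr}\big(r|\nabla v|+|v|\big)(\rho+\ell)^{1/2}(1+\theta/H).$$

The Cauchy–Schwarz inequality and (12) give

$$\beta^2\le CWH^{3-d}\int_\Omega\frac{\omega\,(\rho+\ell)}{s^2r^2}(1+\theta/H)^2.$$

Use $r^{-2}\le s^{-2}+(\rho+\ell)^{-2}$, together with (8), (11) and $s\le H$. The last integrand is then at most

$$CH^{-3}(1+\theta/H)^3e^{-\theta/H}+CH^{-2}\rho^{-1}\mathbf 1_{\{\rho<H\}}.$$

The integrals of these two terms are at most $CH^{-2}R^{d-1}$ and $C|P|H^{d-3}$, respectively. We conclude that

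$$\beta^2\le CSW. \tag{14}$$

*Step 6: sampling.* If $\beta=0$, then $b$ is supported in $Q$, and we take $y'=\bar y$. Otherwise let $\pi_i=|b_i|\,\|G\sigma^i\|/\beta$. Let $Z$ be the average of $t$ independent vectors, each equal to $b_i\sigma^i/\pi_i$ with probability $\pi_i$. Then $\xi=Z-\sum_ib_i\sigma^i$ satisfies

$$\mathbb E\,\xi=0,\qquad \mathbb E\|G\xi\|^2\le\beta^2/t.$$

For every outcome, $\bar y+\xi$ differs from $y^\circ$ only on $Q$ and on at most $t$ further nodes.

Put $\Lambda=1+\gamma_2\sqrt{F(y)+F(z)}$. By (10), $F(\bar y)\le F(y)+F(z)$. Thus (5) and (14) give

$$\mathbb E\,F(\bar y+\xi)\le F(\bar y)+C\Lambda SW/t.$$

Choose $t=\lceil2C\Lambda S/c_1\rceil$. Some outcome $y'=\bar y+\xi$ then satisfies $F(y')\le F(\bar y)+c_1W/2$.

Interchanging $y$ and $z$ interchanges $\bar y$ and $\bar z$ and leaves $W$ unchanged. The same construction therefore gives $z'$ with $F(z')\le F(\bar z)+c_1W/2$. Let $E$ be the union of the two exceptional sets. Inequality (7) follows from (10). $\square$

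We next find a ball for which the exceptional set is much smaller than the set of exchanged coefficients.

**Lemma 3.2** *There are constants $j_0$ and $C_*\ge1$ with the following property. Let $j\ge j_0$ be an integer, and let $X$ be a set of at least $j$ nodes. Then there are $x_*,R,H$ as in Lemma 3.1 such that*

$$j\le|X\cap B(x_*,R)|\le C_*j,\qquad R/H\le Cj^{1/d},$$

*and at most $Cj^{1-1/d}$ points of $X$ satisfy $R-H<|x-x_*|<R+H$.*

*Proof* Take a smallest closed ball containing at least $j$ points of $X$. Let $x_*$ be its centre and $r_0$ its radius. Since the nodes are separated,

$$c_2j^{1/d}h\le r_0\le\operatorname{diam}\Omega.$$

Every ball of radius $r_0/2$ contains fewer than $j$ points of $X$. By covering, $B(x_*,2r_0)$ contains at most $C_*j$ of them.

Put $J=\lfloor c_2j^{1/d}/(2M)\rfloor$, which is positive for large $j_0$. Let $H=r_0/(2J)$, so that $H\ge Mh$. The radii

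$$R=r_0+H,\ r_0+3H,\ \dots,\ r_0+(2J-1)H$$

satisfy $3H\le R\le4JH$. They define $J$ disjoint open shells in $B(x_*,2r_0)$. One of these shells contains at most $C_*j/J$ points of $X$. $\square$

**Definition 3.1** Let $k\ge1$ be an integer. A vector $y$ is a *block minimizer of order $k$* if $\Theta(y)\le\Theta(z)$ whenever $\Phi(z-y)\le k$. It is *$k$-stationary* if it satisfies the weaker condition

$$\Theta(y)\le\Theta(z)+\alpha/k\qquad\text{whenever }\Phi(z-y)\le k.$$

**Theorem 3.1** *Let Assumption 1 hold. There is a constant $C_0=C_0(\Omega,a,\gamma_1,c_0)$ with the following property. Let $f\in V$ and $\alpha>0$, let $y$ be $k$-stationary, and suppose that*

$$\tau:=C_0\big(1+\gamma_2\sqrt{\Theta(y)}\big)k^{-1/d}<1.$$

*Then*

$$\Theta(y)\le\Theta(z)+\tau\alpha\,\Phi(z-y)\qquad\text{for all }z\in\mathbb R^n. \tag{15}$$

*In particular,*

$$F(y)+(1-\tau)\alpha\Phi(y)\le\min_z\big\{F(z)+(1+\tau)\alpha\Phi(z)\big\},\qquad \Theta(y)\le\frac{1+\tau}{1-\tau}\min\Theta. \tag{16}$$

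*Proof* Let $j=\lfloor k/(2C_*)\rfloor$. Since $\tau<1$, we have $k>C_0^d$. If $C_0$ is large, then

$$j\ge j_0,\qquad j\ge k/(4C_*),\qquad \tau j\ge4,\qquad \tau\ge1/k.$$

We prove (15) by induction on $D=\Phi(z-y)$. The case $D=0$ is trivial, and the cases $1\le D\le k$ follow from Definition 3.1.

Let $D>k$. We may assume that $\Theta(z)<\Theta(y)$, so that $F(y)+F(z)\le2\Theta(y)$. Apply Lemma 3.2 to the nodes at which $y$ and $z$ differ, and then apply Lemma 3.1. For large $C_0$,

$$|E|\le C\big(1+\gamma_2\sqrt{\Theta(y)}\big)k^{1-1/d}=C\tau k/C_0\le\tau j/8.$$

The description of $y'$ and $z'$ outside $E$ gives

$$\Phi(y'-y)\le C_*j+|E|\le k,\qquad \Phi(z'-y)\le D-j+|E|\le D-j/2.$$

It also gives $\Phi(y')+\Phi(z')\le\Phi(y)+\Phi(z)+2|E|$. By (7),

$$\Theta(y')+\Theta(z')\le\Theta(y)+\Theta(z)+2\alpha|E|.$$

Since $y$ is $k$-stationary, $\Theta(y')\ge\Theta(y)-\alpha$. Therefore

$$\Theta(z')\le\Theta(z)+\alpha(2|E|+1)\le\Theta(z)+\tau\alpha j/2.$$

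The induction hypothesis for $z'$ now yields

$$\Theta(y)\le\Theta(z')+\tau\alpha(D-j/2)\le\Theta(z)+\tau\alpha D.$$

Finally, (16) follows from $\Phi(z-y)\le\Phi(z)+\Phi(y)$. $\square$

**Remark 3.1** No such bound holds for fixed points of the proximal step on $\mathbb R^n$. Let $g=0$. Applying $G$ to the vector $(m_i)$ shows that, for small $h$, the Euclidean Lipschitz constant of $\nabla F$ satisfies $L\ge ch^{-d}$. Given $s^*\ge L$, take $f=Ge_1$ and $\alpha=s^*/4$. Then $\nabla F(e_1)=0$, and the threshold $\sqrt{2\alpha/s^*}$ is less than one. Hence $e_1$ satisfies the fixed point condition of [18, Theorem 3.1]. However, $\Theta(e_1)\ge ch^{-d}$, while $\Theta(0)\le C$ by (4).

## 4 Block descent method

We now compute a $k$-stationary point using only evaluations of $\Theta$. By (1) and an inverse inequality, $|y-z|_\infty\le Ch^{d/2-2}\|K(y)-K(z)\|$. Together with (4), this gives a constant $C_1\ge1$ such that

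$$\|K(y)-K(z)\|\le C_1|y-z|_1,\qquad |y-z|_\infty\le C_1\sqrt n\,\|K(y)-K(z)\|. \tag{17}$$

Let $\lambda$ be the largest integer power of two not exceeding $\sqrt{\alpha/n}/(8C_1k^2)$, and put $J=\lceil96C_1^2k^2n^{3/2}\rceil$. Let $\mathcal N(y)$ consist of the vectors obtained by replacing at most $k$ coefficients $y_i$ with values from

$$\{0\}\cup\{y_i+j\lambda:j\in\mathbb Z,\ |j|\le J\}.$$

**Algorithm 1** Block descent.

*Input:* $k$, $\alpha$, and an initial vector $y$ with $\Theta(y)\le4\alpha n$.

1. Find a minimizer $z$ of $\Theta$ in $\mathcal N(y)$.
2. If $\Theta(z)<\Theta(y)-\alpha/(2k)$, set $y\leftarrow z$ and return to line 1.

*Output:* $y$.

**Lemma 4.1** *Algorithm 1 makes at most $8nk$ updates and at most $(Cnk)^{4k}$ evaluations of $\Theta$. Its output is $k$-stationary.*

*Proof* Each update lowers $\Theta$ by more than $\alpha/(2k)$, and $|\mathcal N(y)|\le(n(2J+2))^k$. This proves both counts.

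Let $y$ be the output. Suppose that $\Phi(z-y)\le k$ and $\Theta(z)<\Theta(y)$. Both $K(y)$ and $K(z)$ lie within $\sqrt{8\alpha n}$ of $f$. By (17),

$$|z-y|_\infty\le6C_1n\sqrt\alpha\le J\lambda.$$

Round each nonzero $z_i\ne y_i$ to the grid $y_i+\lambda\mathbb Z$, in the direction of $y_i$. We obtain $\tilde z\in\mathcal N(y)$ with $\Phi(\tilde z)\le\Phi(z)$ and

$$\|K(\tilde z)-K(z)\|\le C_1k\lambda\le\frac1{8k}\sqrt{\alpha/n}.$$

It follows that

$$\Theta(\tilde z)\le\Theta(z)+\frac{\sqrt8\,\alpha}{8k}+\frac{\alpha}{128k^2n}\le\Theta(z)+\frac\alpha{2k}.$$

The stopping rule gives $\Theta(y)\le\Theta(\tilde z)+\alpha/(2k)\le\Theta(z)+\alpha/k$. $\square$

**Theorem 4.1 (Approximation scheme)** *Let Assumption 1 hold, let $0<\varepsilon\le1$, and set*

$$k=\Big\lceil\big(9C_0(1+\gamma_2\|f\|)/\varepsilon\big)^d\Big\rceil. \tag{18}$$

*Start Algorithm 1 from whichever of $0$ and $\mathcal A(f)$ has the smaller cost. After at most $(Cnk)^{4k}$ evaluations of $\Theta$, it returns $y$ with*

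$$\Theta(y)\le(1+\varepsilon)\min\Theta.$$

*Suppose in addition that $g=0$ and that $A$, the Gram matrix of the hat functions, $f$ and $\alpha$ are rational. Then, for fixed $\varepsilon$, $\Omega$, $a$ and $c_0$, the running time is polynomial in the input length.*

*Proof* The initial cost is at most $\min(\alpha n,\|f\|^2/2)$. Hence Lemma 4.1 applies, and Theorem 3.1 holds for the output with $\tau\le\varepsilon/9$. The first assertion follows from (16).

Let $y^0$ be the initial vector. Every coefficient of a vector examined by the algorithm has the form $j\lambda$ or $y_i^0+j\lambda$, with $|j|\le(8nk+1)J$. In the rational linear case these numbers have polynomial length, and each evaluation of $\Theta$ requires one rational linear solve. $\square$

## 5 Parameter choice for a prescribed number of sources

Suppose that a number $N\ge1$ of sources is prescribed instead of $\alpha$. The benchmark is then

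$$F_N=\min\{F(z):\Phi(z)\le N\}.$$

A minimizer of this problem need not solve (2) for any $\alpha$. Nevertheless, Algorithm 1 reaches the benchmark with few extra terms when $\alpha$ is decreased gradually.

We may assume $f\ne0$. Fix $\varepsilon,\eta\in(0,1]$, choose $k$ by (18), and put

$$N'=(1+\varepsilon)N,\qquad \alpha_t=(1+\varepsilon/3)^{-t}F(0).$$

The output of stage $0$ is the zero vector. Stage $t\ge1$ runs Algorithm 1 with $\alpha=\alpha_t$, starting from the output of stage $t-1$. We interrupt the procedure and return the current iterate as soon as

$$\Phi(y)\ge N'\qquad\text{or}\qquad\alpha_tN'\le\eta F(0). \tag{19}$$

**Theorem 5.1** *Let Assumption 1 hold, and let $k$ be given by (18). The procedure uses $O(\varepsilon^{-1}\log(2N/\eta))$ stages, each with at most $(Cnk)^{4k}$ evaluations of $F$. It returns $y$ with*

$$\Phi(y)\le(1+\varepsilon)N+k,\qquad F(y)\le F_N+\eta F(0).$$

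*Proof* Write $\Theta_t=F+\alpha_t\Phi$. The zero vector minimizes $\Theta_0$. Suppose that stage $t-1$ ends at a vector $\hat y$ that is $k$-stationary for $\Theta_{t-1}$ and satisfies $\Phi(\hat y)<N'$. The cost never increases, so $\Theta_{t-1}(\hat y)\le F(0)$. Thus (15) holds with $\tau\le\varepsilon/9$.

Taking $z=\mathcal A(f)$ in (15) gives

$$\Theta_t(\hat y)\le\Theta_{t-1}(\hat y)\le2\alpha_{t-1}n\le4\alpha_tn.$$

Hence Lemma 4.1 applies to stage $t$, and by induction to every stage.

Now take for $z$ a minimizer defining $F_N$. Since $\Phi(z-\hat y)\le3N$, every iterate $y$ of stage $t$ satisfies

$$F(y)+\alpha_t\Phi(y)\le\Theta_{t-1}(\hat y)\le F_N+\alpha_{t-1}(1+\varepsilon/3)N\le F_N+\alpha_tN'.$$

Either condition in (19) therefore implies the bound on $F(y)$. An update changes $\Phi$ by at most $k$, so $\Phi(y)\le N'+k$ at the interruption. The second condition in (19) bounds the number of stages. $\square$

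## 6 Lower bounds for the five-point inverse source problem

In this section $\Omega=(0,1)^2$, $a=1$, $g=0$, and the scalar product is nodal. The mesh consists of squares of side $h_0=1/(2l)$, cut by parallel diagonals. Thus $A$ is the five-point matrix with entries $4$ and $-1$, and $m_i=h_0^2$.

Put $B=A^2$, $f=Gb$ and $\alpha=\bar\alpha h_0^2/2$. For an index set $T$, define

$$q(T)=b_T^\top B_{TT}^{-1}b_T,\qquad \Psi(T)=q(T)-\bar\alpha|T|,$$

with $q(\emptyset)=0$. Under the constraint $y_T=0$, the minimum of $F$ is $h_0^2q(T)/2$. It is attained at $y^T=b-B_{\cdot T}B_{TT}^{-1}b_T$. Consequently,

$$\Theta(y^T)\le\alpha n+\tfrac{h_0^2}2\Psi(T),\qquad \Theta(z)\ge\alpha n+\tfrac{h_0^2}2\Psi(\{i:z_i=0\}). \tag{20}$$

In particular, $\min\Theta=\alpha n+\frac{h_0^2}2\min\Psi\le\alpha n$.

We call the nodes $2h_0(p_1,p_2)$, with integers $1\le p_1,p_2\le l-1$, the *coarse grid*. On this grid $B$ has diagonal entries $20$, entries $1$ between horizontal or vertical neighbours, and no other nonzero entries.

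Both constructions below use a subset $U$ of the coarse grid and a value $\bar\alpha\le1/19$. We set $b_i=2n$ outside $U$. The eigenvalues of $B$ are at most $64$, so $q(T)\ge n^2/16$ whenever $T\not\subset U$. Therefore

$$\Psi(T)>0\qquad\text{if }T\not\subset U. \tag{21}$$

We also use the Cauchy–Schwarz inequality in the form

$$b^\top D^{-1}b\ge\frac{(\xi^\top b)^2}{\xi^\top D\xi}\qquad(D\text{ positive definite},\ \xi\ne0). \tag{22}$$

**Theorem 6.1** *In the setting of this section, for every $k$ and all sufficiently fine meshes there are $f$, $\alpha$ and a block minimizer $y$ of order $k$ such that*

$$\Theta(y)\ge\Big(1+\frac1{400\sqrt k}\Big)\min\Theta>0.$$

*Proof* Call a coarse node *black* if $p_1+p_2$ is even. Call it *white* if $p_1+p_2$ is odd and $2\le p_1,p_2\le l-2$. Denote these sets by $U_b$ and $U_w$, and let $U=U_b\cup U_w$. Each set has $n/8+O(\sqrt n)$ elements.

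Take $\bar\alpha=1/19$. Put $b_i=-1$ on $U_w$ and $b_i=\mu$ on $U_b$, where $\mu>1$ is determined by

$$g_w:=\frac1{19}-\frac1{20},\qquad g_b:=\frac1{19}-\frac{\mu^2}{20}=\frac{g_w}{1+k^{-1/2}}.$$

For $T\subset U$, the function $\Psi$ is additive over the connected components of $T$ in the coarse grid. An isolated white node contributes $-g_w$, and an isolated black node contributes $-g_b$. On a component with $t\ge2$ nodes, the vector $\xi=\operatorname{sign}b$ satisfies

$$\xi^\top b\ge t,\qquad \xi^\top B\xi\le20t-2(t-1)\le19t.$$

By (22), such a component contributes a nonnegative amount.

Let $y=y^{U_b}$. At white nodes, $y_i=-1-\mu/5\ne0$. Suppose that $\Phi(z-y)\le k$ and that the zero set $T$ of $z$ lies in $U$. Then $T$ has $j\le k$ isolated white nodes.

These nodes have at least $j+\sqrt j$ black neighbours. Indeed, in diagonal coordinates they form a set $Y\subset\mathbb Z^2$, and their neighbours form a translate of $Y+\{0,1\}^2$. The set $Y$ meets at least $\sqrt j$ rows or at least $\sqrt j$ columns, and each of these contributes an extra point.

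None of these black neighbours belongs to $T$. Hence

$$\Psi(T)\ge-g_wj-g_b\big(|U_b|-j-\sqrt j\big)\ge-g_b|U_b|=\Psi(U_b).$$

By (20) and (21), $y$ is a block minimizer of order $k$, and $\Theta(y)=\alpha n+\frac{h_0^2}2\Psi(U_b)$. Since $19g_b\ge1/40$,

$$\Theta(y)-\Theta(y^{U_w})\ge19\alpha\big(g_w|U_w|-g_b|U_b|\big)\ge\frac{\alpha n}{320\sqrt k}-O(\alpha\sqrt n).$$

The claim follows from $0<\min\Theta\le\alpha n$. $\square$

**Theorem 6.2** *In the setting of this section, with rational $f$ and $\alpha$ as input, it is NP-hard to find $y$ with*

$$\Theta(y)\le\Big(1+\frac1{2000n}\Big)\min\Theta.$$

*Hence, unless $\mathrm P=\mathrm{NP}$, no approximation scheme for (2) is polynomial in both the input length and $1/\varepsilon$.*

*Proof* Computing the independence number $\iota(\Gamma)$ is NP-hard for planar graphs $\Gamma$ of maximum degree three [13]. Such a graph has a planar drawing along the lines of a grid of polynomial size, which can be computed in polynomial time [22].

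Magnify the drawing by four and place it in the coarse grid. Let $U$ be the set of coarse nodes on it. The graph induced on $U$ is a subdivision of $\Gamma$ in which every path length is a multiple of four. On each of these paths, mark one node at distance two from an end. Let $m$ be the number of marked nodes.

Set $\bar\alpha=20/399$, and put $b_i=0$ at marked nodes. At the other nodes of $U$, give $b_i$ the sign $(-1)^{p_1+p_2}$. Its modulus is $\sqrt{399}/20$ next to a marked node and $1$ elsewhere. We round the irrational number at the end.

By (21), every minimizer of $\Psi$ is a subset of $U$. For $T\subset U$, diagonal dominance shows that the eigenvalues of $B_{TT}$ are at least $16$ and that $|B_{TT}^{-1}b_T|_\infty\le1/16$. Adding a marked node $i$ to $T$ increases $q$ by

$$\frac{(B_{iT}B_{TT}^{-1}b_T)^2}{B_{ii}-B_{iT}B_{TT}^{-1}B_{Ti}}\le\frac{(2/16)^2}{16}<\bar\alpha.$$

Thus every minimizer of $\Psi$ contains all marked nodes.

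Eliminate the marked nodes from $B_{UU}$, and let $D$ be the Schur complement. Its graph $\Gamma'$ arises by deleting each marked node and joining its two neighbours. The entry of $D$ on a new edge is $-1/20$, and the two corresponding diagonal entries are $399/20$. Hence

$$D_{ii}=20b_i^2,\qquad \frac{D_{ij}}{b_ib_j}\le-\frac1{20}\quad\text{on every edge of }\Gamma'.$$

Let $T$ consist of the marked nodes and a set $T'$ of vertices of $\Gamma'$. Then $q(T)=b_{T'}^\top D_{T'T'}^{-1}b_{T'}$, which is additive over the components of $T'$ in $\Gamma'$. An isolated vertex contributes $1/20-\bar\alpha=-\bar\alpha/400$ to $\Psi$. For a component with $t\ge2$ vertices, (22) with $\xi_i=1/b_i$ bounds its contribution to $q$ from below by

$$\frac{t^2}{20t-2(t-1)/20}\ge\frac{20t}{399}=\bar\alpha t.$$

Its contribution to $\Psi$ is therefore nonnegative. It follows that

$$\min\Theta=\alpha\Big(n-m-\frac{\iota(\Gamma')}{400}\Big). \tag{23}$$

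The graph $\Gamma'$ is obtained by inserting an even number of vertices into each edge of $\Gamma$. Each inserted pair raises the independence number by exactly one. So $\iota(\Gamma')$ determines $\iota(\Gamma)$.

Finally, replace $\sqrt{399}/20$ by a rational number in $(0,1)$ within $10^{-4}/n$ of it. For $T\subset U$ this changes $q(T)$ by at most $10^{-4}/8$. Thus it changes $\min\Theta$ by at most $\alpha/4000$. A vector with the accuracy stated in the theorem then determines the value (23) up to $3\alpha/4000<\alpha/800$. This determines the integer $\iota(\Gamma')$. $\square$

## 7 Conclusion and future work

For the finite element inverse source problem (2) under Assumption 1, optimality with respect to $k$ coefficients implies global optimality up to a relative error $O(k^{-1/d})$. The estimate is uniform in the mesh size and in $\alpha$. For nonlinear $g$, it is uniform for bounded values of the cost. For the planar five-point scheme with nodal data, the rate is sharp, a polynomial-time approximation scheme exists, and a fully polynomial one does not unless $\mathrm P=\mathrm{NP}$.

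Algorithm 1 searches its neighbourhood exhaustively, so it establishes polynomial complexity but is not meant for direct use. It would be valuable to have a version in which the exponent of $n$ does not depend on $\varepsilon$. Our proof also needs data in the whole domain, since the gain (10) must be available on every sphere. Partial observations, discontinuous diffusion coefficients and sign constraints on the source are not covered.
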